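# Sharp Error Bounds for Clipped Numerical Integration Along a Specified Path Under Velocity and Acceleration Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The original Numerical Integration (*NI*) method computes the time-optimal profile $T$ along a path without velocity constraints, and it may fail once $T$ crosses the velocity limit curve $V$. This letter asks how far the *clipped profile* $\min(T,V)$ can be from the true optimum. We consider rest-to-rest motion under constant velocity and acceleration limits given by two norms. The answer is governed by one number $\rho\ge1$, the ratio of the longest to the shortest time needed to reach top speed along a straight line. For every such robot, the worst factor over all paths by which clipping underestimates the traveling time is within $1$ of $\frac12\rho^{1/4}$. The best bounds valid for all robots with a given $\rho$ are determined exactly, for both traveling time and path velocity. For two axes with componentwise limits, such as a unicycle, the sharp velocity bound has a closed form and is attained. We also characterize the robots for which clipping is always exact.

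## I. Introduction

Once a geometric path has been chosen for a robot, it remains to decide how fast to follow it. The time-optimal choice is a curve in the plane $(s,\dot s)$ of path coordinate and path velocity. It can be computed by *NI* [1], [2], by *Convex Optimization* [3], or by *Reachability Analysis* [4].

The original *NI* handles only torque or acceleration constraints and returns a profile $T(s)$. Velocity constraints add a limit curve $V(s)$, and the works [5], [6] observe that the method then no longer applies. Shen, Zhang and Fang [7] prove that it fails if $T$ exceeds $V$ somewhere and the new part of the limit curve carries no discontinuity or zero-inertia switch point. In their unicycle example, the output coincides with $T$ except for a blank where $T>V$.

Filling that blank with $V$ gives the clipped profile $U=\min(T,V)$. It lies above the true optimum $S$, but it need not be feasible. This suggests a question: **when *NI* fails, how wrong is its clipped output?**

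The algorithms in [3]–[5], [8]–[10] and the theory in [11], [12] provide $S$ for each given path. They do not compare $S$ with $U$ over all paths, and we know of no earlier bound of this kind. On a straight line clipping is exact; see [13] for a recent discussion. On a curved path, uniform time scaling [14] makes $T$ feasible, but the factor $\max(T/V)$ that it requires is unbounded.

The contributions of this letter are listed below. The first three concern rest-to-rest motion under constant norm limits with mismatch $\rho$, as defined in Section II.

1. *Property 1* identifies the robots for which $S=U$ on every path.
2. *Properties 2–3* give the best lower bound on $S/U$, over all robots with mismatch $\rho$ and for each two-axis robot with componentwise limits. Both bounds behave as $\sqrt3\,\rho^{-1/3}$ for large $\rho$.
3. *Properties 4–5* show that the worst-case time ratio of every robot is within $1$ of $\frac12\rho^{1/4}$, and determine its exact supremum for each $\rho$.
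4. *Property 6* extends the upper bound on time to torque constraints that hold strictly at rest, with a path-dependent quantity in place of $\rho$.

Section II gives the notations and a procedure that repairs $U$. Section III presents the properties, and Section IV applies them to the vehicle of [7]. Section V concludes the letter.

## II. Clipped Numerical Integration

### A. Time-optimal Planning Under Two Limits

A *robot* is a pair of norms on $\mathbb R^n$, which impose

$$\|\dot\xi\|_v\le1,\qquad \|\ddot\xi\|_a\le1. \tag{1}$$

The main example is *componentwise limits* $|\dot\xi_i|\le v_i$, $|\ddot\xi_i|\le a_i$. A *path* is a map $\xi:[0,s_e]\to\mathbb R^n$ whose derivative $\xi_s$ is Lipschitz and never zero. All motions start and end at rest. Inequalities involving derivatives are understood almost everywhere.

### B. Notations

*Profile:* A function $P\ge0$ on $[0,s_e]$ that vanishes at both ends and has a Lipschitz square. It describes the motion $\dot s=P(s)$, with traveling time $t_P=\int ds/P$. It is *$a$-feasible* if

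$$\|\tfrac12\xi_s\,(P^2)'+\xi_{ss}P^2\|_a\le1, \tag{2}$$

and *feasible* if also $P\le V:=1/\|\xi_s\|_v$.

$T,\ S$: The greatest $a$-feasible profile and the greatest feasible profile. Their existence is standard [11], [12]. Indeed, the squares of such profiles are uniformly Lipschitz by Gronwall's inequality. They are closed under maxima and, since (2) is convex in $P^2$, under uniform limits. For small $\varepsilon$ the profile $\varepsilon\sqrt{\min(s,s_e-s)}$ is feasible, so $T$ and $S$ are positive on $(0,s_e)$ and have finite traveling times. The profile $T$ is the one that the original *NI* is designed to compute.

$U$: The clipped profile $\min(T,V)$. We have $S\le U$ and $t_U\le t_S$.

$\gamma$: The supremum of $t_S/t_U$ over all paths, for a fixed robot.

$\rho$: The *mismatch* of the limits. Reaching top speed from rest in the direction $q$ takes the time $\theta(q)=\|q\|_a/\|q\|_v$, and

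$$\rho=\max\theta/\min\theta .$$

For componentwise limits, $\rho=\max_i\theta_i/\min_i\theta_i$ with $\theta_i=v_i/a_i$. Unless stated otherwise, the unit of time is $\max\theta$, so that

$$\|q\|_a\le\|q\|_v\le\rho\|q\|_a. \tag{3}$$

### C. Retiming and Repair

Let $R$ be an $a$-feasible profile, positive on $(0,s_e)$, with time variable $t$ and velocity $p(t)=\dot\xi$. Write another profile as $\sqrt y\,R$, regarding $y$ as a function of $t$. As in [14], its velocity, acceleration and traveling time are

$$\sqrt y\,p,\qquad y\dot p+\tfrac12\dot y\,p,\qquad \int y^{-1/2}dt. \tag{4}$$

Examples will be built from *test motions*. A test motion is a nonvanishing velocity $p(t)$ on a compact interval that is $1$-Lipschitz for $\|\cdot\|_a$. We add a straight start from rest and a straight stop, both at full acceleration. The curve traced, parametrized by arc length, is a path, and the motion defines a profile $R\le T$ on it. Hence

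$$U\ge \frac{R}{\max(1,\|p\|_v)},\qquad t_U\le\int\max(1,\|p\|_v)\,dt. \tag{5}$$

For the general bounds we take $R=T$ and use the following repair procedure (*RP*).

**RP-1.** Put $r=\max(1,\|p\|_v)$ and $w=\max(1,\|p\|_a)$. Then $U=T/r$ and $t_U=\int r\,dt$. By (3),

$$1\le w\le r,\qquad |\dot w|\le1,\qquad|\dot r|\le\rho. \tag{6}$$

**RP-2.** With $\sigma(t)=\int_0^t dt'/w(t')$, compute

$$G(t)=\max_{t'}\,\bigl(1-r(t')^{-2}\bigr)\,e^{-2|\sigma(t)-\sigma(t')|}. \tag{7}$$

**RP-3.** Output $\sqrt y\,T$, where $y=1-G$.

Formula (7) is a multiplicative form of McShane's Lipschitz envelope [19]. The triangle inequality gives

$$G(t)\ge G(t')\,e^{-2|\sigma(t)-\sigma(t')|}. \tag{8}$$

So $G$ is Lipschitz with $|\dot G|\le2G/w$. Also $1-r^{-2}\le G<1$. Therefore

$$0<y\le r^{-2},\qquad y+\tfrac12w|\dot y|\le1. \tag{9}$$

By (4) the output is feasible, and $S\ge\sqrt y\,T$.

## III. Properties

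*Properties 1–5* refer to the model (1). The proofs of *Properties 1, 2, 3* and *5* are in Appendices A–D, respectively.

### A. Property of Exact Clipping

**Property 1.** Let $n\ge2$. Then $S=U$ on every path if and only if one of the following holds:

- $n\ge3$, and both norms are multiples of one inner-product norm;
- $n=2$, and $\|\cdot\|_v$ is a multiple of $N(q)=\max_{\|g\|_a\le1}\det(q,g)$.

*Remark 1.* The proof shows that clipping is always exact precisely when radial projection onto the velocity ball is nonexpansive for $\|\cdot\|_a$. The geometry of such projections is classical [15]–[17], and $N$ is known as the antinorm [18]. Only the link with trajectory planning is new here. Componentwise limits satisfy neither condition. □

### B. Property of the Path Velocity

**Property 2.** For every robot with mismatch $\rho$ and every path, $S\ge c(\rho)\,U$, where

$$c(\rho)^2=1-\max_{\tau\ge0}\frac{1-(1+\rho\tau)^{-2}}{(1+\tau)^2}. \tag{10}$$

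For each $\rho$, no larger constant works in all dimensions, even for componentwise limits. One has $c(1)=\sqrt3/2$, and $c(\rho)\sim\sqrt3\,\rho^{-1/3}$ as $\rho\to\infty$.

With two axes, the repair can be done point by point. For $u,z\ge0$, put $k=(u+z)^{1/3}$ and

$$\Phi(u,z)=\begin{cases}1,&k\le1,\\[2pt] 1-(k^2-1)^3/z^2,&k>1,\ u<k,\\[2pt] u^{-2},&k>1,\ u\ge k.\end{cases} \tag{11}$$

**Property 3.** Consider two axes with componentwise limits, and let $p=\xi_sT$. For $\{i,j\}=\{1,2\}$ put

$$y_i=\Phi\Bigl(\frac{|p_i|}{a_i\theta_i},\frac{|p_j|}{a_j\theta_i}\Bigr).$$

On every path, the profile $T\sqrt{\min(y_1,y_2)}$ is feasible and at least $c_2(\rho)\,U$, where

$$c_2(\rho)^2=1-\frac{\bigl((1+\rho)^{2/3}-1\bigr)^3}{\rho^2}. \tag{12}$$

For every such robot, there is a path on which $S=c_2(\rho)\,U$ at an interior point.

### C. Property of the Traveling Time

*Property 2* gives $\gamma=O(\rho^{1/3})$. The true order is smaller, because a deep dip of $V$ also takes time along $U$.

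**Property 4.** Every robot with mismatch $\rho$ satisfies

$$\tfrac12\rho^{1/4}-\tfrac12\ \le\ \gamma\ \le\ \tfrac12\rho^{1/4}+1 .$$

*Proof.* There are three steps.

*Step 1: To reduce the upper bound to single accelerating or decelerating stretches.*

A *cell* is a pair of Lipschitz functions $r,w$ on an interval $[0,L]$ that satisfy (6). For a cell, put $k=r(0)$, $\sigma(t)=\int_0^tdt'/w$, and

$$Y_k(\sigma)=\bigl(1-(1-k^{-2})e^{-2\sigma}\bigr)^{-1/2},\qquad Q=\frac{\int_0^LY_k(\sigma(t))\,dt}{\int_0^Lr\,dt}. \tag{13}$$

The cell $r=w=1$ has $Q=1$. We claim that

$$\gamma\le\sup_{\text{cells}}Q. \tag{14}$$

Run *RP*, and let $K$ be the closed set where $G=1-r^{-2}$. On $K$ we have $y^{-1/2}=r$. By (8), every maximizer $t'$ in (7) lies in $K$.

Let $t$ lie in a component $I$ of the complement of $K$. Between $t$ and a maximizer $t'$ there is an endpoint of $I$ that belongs to $K$. By (8), this endpoint is also a maximizer. Thus, on $I$, the function $G$ is the maximum of at most two terms of (7), one nonincreasing and one nondecreasing.

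So $I$ splits into at most two intervals. After a shift and possibly a reversal of time, each is a cell on which $y^{-1/2}=Y_k(\sigma)$. Summing over $K$ and all these cells gives

$$t_S\le\int y^{-1/2}dt\le(\sup Q)\int r\,dt,$$

which is (14).

*Step 2: To prove that $Q\le\Lambda:=1+\frac12\rho^{1/4}$ for every cell.*

Write $Y=Y_k(\sigma)$. Then $Y\le k$ and

$$dY/d\sigma=-Y(Y^2-1). \tag{15}$$

We must show that $\int_0^L(Y-\Lambda r)\,dt\le0$. This is clear if $\Lambda r\ge k$ throughout. Otherwise $k>\Lambda$ and $L\ge t_0:=(k-k/\Lambda)/\rho$. Since $r\ge k-\rho t$ and $\rho=16(\Lambda-1)^4$,

$$\int_0^L(\Lambda r-Y)_+\,dt\ge\int_0^{t_0}\bigl(\Lambda(k-\rho t)-k\bigr)dt=\frac{k^2}{32\Lambda(\Lambda-1)^2}. \tag{16}$$

For the other sign, $r\ge w$ gives $(Y-\Lambda r)_+\,dt\le w(Y-\Lambda w)_+\,d\sigma$. Put $Y=\Lambda x$ and $x_0=k/\Lambda$. Only $1\le x\le x_0$ contributes, and there

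$$\max_{w\ge1}w(Y-\Lambda w)=\Lambda H(x),\qquad H(x)=\begin{cases}x-1,&x\le2,\\ x^2/4,&x\ge2.\end{cases}$$

By (15), $|d\sigma/dx|\le1/\bigl((\Lambda^2-1)x^3\bigr)$. Moreover,

$$\int_1^{x_0}\frac{H(x)}{x^3}\,dx=\begin{cases}(x_0-1)^2/(2x_0^2),&x_0\le2,\\[2pt] \frac18\bigl(1+\ln(x_0^2/4)\bigr),&x_0\ge2.\end{cases}$$

Both expressions are at most $x_0^2/32$, because $4(x_0-1)\le x_0^2$ and $1+\ln X\le X$. Hence

$$\int_0^L(Y-\Lambda r)_+\,dt\le\frac{k^2}{32\Lambda(\Lambda^2-1)}.$$

This does not exceed the right side of (16), and the upper bound follows.

*Step 3: To construct slow paths for the given robot.*

Put $k=\rho^{1/4}$. Since $\gamma\ge1$, we may assume $k\ge3$. Choose vectors $e,f$ and a linear functional $\ell$ with

$$\|e\|_a=\|e\|_v=1,\quad\|f\|_a=1,\quad\|f\|_v=\rho,\quad\ell(e)=1,\quad|\ell|\le\|\cdot\|_a .$$

Replacing $f$ by $-f$ if needed, assume $-1\le\ell(f)\le0$. Let $g=(k+1)/\rho<1$ and

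$$p(t)=e+(g-t)_+\,f,\qquad 0\le t\le h.$$

Then $0<\ell(p)\le1$. Choose $h$ so that $\int_0^h\ell(p)\,dt=\frac32k^{-2}$, which gives $h\le\frac32k^{-2}+\frac12g^2$. Extend $p$ evenly and $2h$-periodically, and use many periods as a test motion.

We have $\|p(0)\|_v\ge\rho g-1=k$. Under $S$, the coordinate $\ell(\xi)$ therefore has speed at most $1/k$ at one end of each half period. Its acceleration is at most $1$ in absolute value, and it must advance by $\frac32k^{-2}$. The time $\Delta$ spent on this part of the path satisfies $\Delta/k+\Delta^2/2\ge\frac32k^{-2}$, so $\Delta\ge1/k$.

By (5), the time that $U$ spends on the same part is at most

$$h+\tfrac12\rho g^2\le k^{-2}\Bigl(\tfrac32+\tfrac12(1+k^{-4})(1+k^{-1})^2\Bigr)\le 2k^{-2}(1+k^{-1}).$$

The start and the stop add a bounded amount to $t_U$. Letting the number of periods grow, we obtain

$$\gamma\ge\frac{k}{2(1+k^{-1})}\ge\frac{k-1}2 .\qquad\square$$

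The worst cells can be found explicitly. For $1\le b\le k$ and $L>0$, call

$$w(t)=\max(1,\,b-t),\qquad r(t)=\max(1,\,b-t,\,k-\rho t),\qquad 0\le t\le L, \tag{17}$$

a *standard cell*. Let $\Gamma(\rho)$ be the supremum of the ratio $Q$ in (13) over the three parameters $b,k,L$.

**Property 5.** For every $\rho\ge1$, the supremum of $\gamma$ over robots of all dimensions with mismatch $\rho$ equals $\Gamma(\rho)$. The supremum over componentwise limits is the same.

*Remark 2.* The integrals for standard cells are elementary. For $\rho=1$ one may take $b=k$. With $\mu=\sqrt{k^2-1}/k^2$ and $L=k-1+h$, $h\ge0$,

$$Q=\frac{\mu^{-1}\bigl(\arcsin(\mu k)-\arcsin\mu\bigr)+\operatorname{arcosh}(e^h/\mu)-\operatorname{arcosh}(1/\mu)}{(k^2-1)/2+h}.$$

Numerical evaluation gives $\Gamma(1)\approx1.081$, near $k=1.27$, $h=0.25$. This decimal is not used in any proof; *Property 2* gives the rigorous bound $\Gamma(1)\le2/\sqrt3$. □

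Finally, consider the general torque constraints of [2], [7],

$$A_i(s)\ddot s+B_i(s)\dot s^2+C_i(s)\le0,\qquad i=1,\dots,m, \tag{18}$$

with a positive Lipschitz limit curve $V$.

**Property 6.** Suppose that $C_i<0$ and $|A_i|V\le\theta|C_i|$ for all $i$, with a constant $\theta>0$. Let $T$ be a profile satisfying (18), positive on $(0,s_e)$ and of finite traveling time. Suppose that $r=\max(1,T/V)$ is $\lambda$-Lipschitz in the time along $T$, where $\lambda>0$. Then some profile $P\le V$ satisfies (18) and

$$t_P\le\bigl(1+\tfrac12(\theta\lambda)^{1/4}\bigr)\,t_{\min(T,V)}.$$

*Proof.* Take $\theta$ as the unit of time. Passing from $T$ to $\sqrt y\,T$ changes $A_i\ddot s+B_i\dot s^2$ into

$$y\,(A_i\ddot s+B_i\dot s^2)+\tfrac12\dot yA_iT\le\bigl(y+\tfrac12r|\dot y|\bigr)|C_i| .$$

By (9), *RP* with $w=r$ therefore returns a profile satisfying all constraints. *Steps 1–2* above use neither the bound on $\dot w$ nor $\rho\ge1$. They apply with $\rho=\theta\lambda$. □

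## IV. Results on a Unicycle Vehicle

### A. Model

The vehicle of [7] has separate limits on its angular velocity $\omega$, its path velocity $v$, and their derivatives. Let $s$ be arc length and $\vartheta(s)$ the heading on a planar curve with Lipschitz curvature. Then $\xi=(\vartheta,s)$ satisfies (1) with two componentwise limits.

Conversely, a test motion with $v>0$ is a unicycle motion on a curve of curvature $\omega/v$. The extremal motion of *Property 3* has positive coordinates. So does the motion in *Step 3* of *Property 4*, if $e$ is the positive corner of the velocity box, $f$ points positively along the axis with smaller $\theta_i$, and $\ell$ is proportional to the other coordinate. Both properties therefore hold for the unicycle, including their worst cases.

### B. Results

The numbers below come from (12). *Cases 1–2* use the parameters of [7], with $|v|\le1.3\,\mathrm{m/s}$, $|\dot v|\le0.1\,\mathrm{m/s^2}$ and $|\dot\omega|\le0.05\,\mathrm{rad/s^2}$.

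*Case 1:* $|\omega|\le0.5\,\mathrm{rad/s}$. Here $\rho=1.3$, and $S\ge0.870\,U$ on every path.

*Case 2:* $|\omega|\le0.2\,\mathrm{rad/s}$. This is the setting in which *NI* fails in [7]. Now $\rho=3.25$, and $S\ge0.771\,U$ on every path. A worst path is traced by

$$\omega=0.2+0.05t,\qquad v=1.3-0.1t$$

for about $2.48\,\mathrm s$, with a circular arc before and after. At $t=0$ the clipped profile prescribes $1.3\,\mathrm{m/s}$, while the true optimum is about $1.00\,\mathrm{m/s}$.

*Case 3:* Keep componentwise acceleration limits $a_\omega,a_v$, but bound the wheel speeds by $|v|+d|\omega|\le v_w$, where $d$ is half the wheel separation. The antinorm is $N=a_v|\omega|+a_\omega|v|$. If $a_v=d\,a_\omega$, then by *Property 1* the clipped profile is time-optimal on every path.

## V. Conclusion

For rest-to-rest motion under constant norm limits, the clipped output of *NI* is within a path-independent factor of the optimum. In terms of the mismatch $\rho$, the worst factor grows as $\rho^{1/3}/\sqrt3$ for the path velocity and as $\rho^{1/4}/2$ for the traveling time. The best dimension-free constants have been determined for every $\rho$, as has the velocity constant for two axes. The exact time constant for a fixed number of axes is left open.

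## Appendix

### A. Proof of Property 1

Let $\operatorname{sat}(q)=q/\max(1,\|q\|_v)$. At a point $e\ne0$ where $\|\cdot\|_v$ has a differential $\phi$, define the projection

$$\Pi_ef=f-\phi(f)\,e/\|e\|_v .$$

It is unchanged by positive scaling of $e$. We first show that $S=U$ on every path if and only if

$$\|\Pi_ef\|_a\le\|f\|_a\quad\text{for all such $e$ and all $f$.} \tag{19}$$

Assume (19). The map $\operatorname{sat}$ is Lipschitz, and almost everywhere its differential is the identity or $\Pi_e/\|e\|_v$ with $\|e\|_v>1$. So it is nonexpansive for $\|\cdot\|_a$. The acceleration along $U$ is $r^{-1}\frac d{dt}\operatorname{sat}(p)$. Hence $U$ is feasible and equals $S$.

Conversely, let $\|e\|_v=\lambda>1$ and $\|f\|_a=1$. Use the test motion $p=e+tf$ for small $|t|$. There $U=V$, so feasibility of $U$ gives $\|\frac d{dt}\operatorname{sat}(p)\|_a\le\|p\|_v$. Integrating and then differentiating at $t=0$ gives $\|\Pi_ef\|_a\le\lambda^2$. Letting $\lambda\downarrow1$ proves (19).

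*Case $n\ge3$.* We use the Blaschke–Kakutani theorem in the following form [20]: if every line through the origin of a real normed space of finite dimension at least three is the kernel of a linear projection of norm one, then the norm comes from an inner product.

Points of differentiability are dense, so (19) and compactness provide such a projection for every line. Thus $\|\cdot\|_a$ comes from an inner product, and each $\Pi_e$ is orthogonal. It follows that $\ln\|\cdot\|_v$ and $\ln\|\cdot\|_a$ have the same differential almost everywhere, so the norms are proportional. Conversely, for proportional inner-product norms each $\Pi_e$ is orthogonal.

*Case $n=2$.* Choose $g\in\ker\phi$ with $\|g\|_a=1$ and $\det(e,g)>0$. Then

$$\Pi_ef=\frac{\det(e,f)}{\det(e,g)}\,g,\qquad\frac{\phi}{\|e\|_v}=\frac{\det(\cdot,g)}{\det(e,g)} .$$

So (19) says that $\det(e,g)=N(e)$. If this holds, then $\det(\cdot,g)$ supports $N$ at $e$. Hence $\ln N$ and $\ln\|\cdot\|_v$ have the same differential almost everywhere, and the norms are proportional.

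Conversely, suppose that they are proportional. For a maximizer $g'$ in the definition of $N(e)$, the functional $\det(\cdot,g')$ is a positive multiple of $\phi$. Hence $g'=g$, and (19) holds. □

### B. Proof of Property 2

Run *RP*. Fix $t$, put $r_0=r(t)$, and write $|t'-t|=r_0\tau$. By (6), we have $r(t')\le r_0(1+\rho\tau)$ and $w\le r_0+|\cdot-t|$. The latter gives $|\sigma(t')-\sigma(t)|\ge\ln(1+\tau)$. Hence

$$r_0^2\,y(t)\ge\inf_{\tau\ge0}\Bigl[r_0^2\Bigl(1-\frac1{(1+\tau)^2}\Bigr)+\frac1{(1+\rho\tau)^2(1+\tau)^2}\Bigr]\ge c(\rho)^2,$$

since $r_0\ge1$. This proves $S\ge c(\rho)U$.

For sharpness, let $\tau$ attain the maximum in (10). Apply *Step 2* of Appendix D to the standard cell with $L=\tau$, $b=1+\tau$ and $k=1+\rho\tau$. At $t=L$ we have $r=1$, so $R=V=U$ there, and $\sigma=\ln(1+\tau)$. By (23), $(S/U)^2\le c(\rho)^2+o(1)$ at this point as $\varepsilon\to0$.

For $\rho=1$, the maximum in (10) is $\max x(1-x)=1/4$. In general,

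$$c(\rho)^2=\min_{\tau\ge0}\frac{2\tau+\tau^2+(1+\rho\tau)^{-2}}{(1+\tau)^2}.$$

As $\rho\to\infty$, the choice $\tau=\rho^{-2/3}$ gives $(3+o(1))\rho^{-2/3}$. A minimizer must therefore satisfy $\tau\to0$ and $\rho\tau\to\infty$. Its value is $(1+o(1))(2\tau+(\rho\tau)^{-2})$, and $2\tau+(\rho\tau)^{-2}\ge3\rho^{-2/3}$. □

### C. Proof of Property 3

*Step 1: To establish three inequalities for $\Phi$.*

In the middle region of (11), put $\eta=(k^3-k)/z\in(0,1)$. Then

$$\Phi=1-\eta^2(1-k^{-2}),\qquad\Phi_u=-2\eta^2/k^3,\qquad\Phi_z=(1-\eta)\Phi_u .$$

These formulas show that $\Phi$ is continuous, and is $C^1$ with bounded gradient away from the point $(1,0)$. Away from that point,

$$\Phi_u\le\Phi_z\le0,\qquad 2\Phi+u\Phi_u+z\Phi_z\ge0,\qquad\Phi+\tfrac z2(\Phi_z-\Phi_u)\le1. \tag{20}$$

The first inequality is immediate, and all three are trivial for $k\le1$. In the last region of (11), the second is an equality and the third reads $u+z\le u^3$. In the middle region, the third is an equality, and the second follows from

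$$\Phi+\tfrac z2\Phi_z=1-\eta+\eta/k^2\ge\eta^2/k^2\ge-\tfrac u2\Phi_u .$$

By (20), both $\Phi+\frac u2\Phi_u$ and $\Phi+\frac z2\Phi_z$ are nonnegative. In particular $u^2\Phi$ is nondecreasing in $u$. It equals $1$ for large $u$, so $u^2\Phi\le1$.

*Step 2: To prove feasibility and the bound.*

Let $u,z$ be the two arguments in the definition of $y=y_i$, and take $\theta_i$ as the unit of time. Then $|\dot u|,|\dot z|\le1$. The velocity limit of axis $i$ reads $yu^2\le1$, which holds. By (4) and (20), the two normalized accelerations satisfy

$$|y\dot u+\tfrac12\dot yu|\le\Phi+\tfrac u2(\Phi_u-\Phi_z)\le1,\qquad|y\dot z+\tfrac12\dot yz|\le\Phi+\tfrac z2(\Phi_z-\Phi_u)\le1 .$$

At almost all times with $(u,z)=(1,0)$, both accelerations vanish. The minimum of two $a$-feasible profiles is $a$-feasible, so $T\sqrt{\min(y_1,y_2)}$ is feasible.

With $r=\max(1,T/V)$, we have $u\le r$ and $z\le\rho r$. By the second inequality in (20), $r^2\Phi(r,\rho r)$ is nondecreasing in $r$. Therefore

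$$r^2y_i\ge r^2\Phi(r,\rho r)\ge\Phi(1,\rho)=c_2(\rho)^2 .$$

*Step 3: To attain the bound.*

Rescale time and the axes so that the acceleration limits are $1,1$ and the velocity limits are $1,\rho$. With $k=(1+\rho)^{1/3}$, use the test motion

$$p=(1+t,\ \rho-t),\qquad0\le t\le k-1 .$$

Let $y=(S/R)^2$. The second axis requires $-y+\frac12\dot y(\rho-t)\ge-1$, so $(1-y)(\rho-t)^2$ is nonincreasing. The first axis requires $y\le k^{-2}$ at $t=k-1$. Hence

$$(1-y(0))\rho^2\ge(1-k^{-2})(k^3-k)^2=(k^2-1)^3 .$$

At $t=0$ we have $R=V=U$, so $S\le c_2(\rho)U$ there. *Step 2* gives equality. □

### D. Proof of Property 5

*Step 1: To show that standard cells are the worst cells.*

Fix $\Lambda\ge1$ and a cell with $J=\int_0^L(Y_k-\Lambda r)\,dt>0$. We turn it into a standard cell without decreasing $J$ or changing $k$.

First replace $r$ by $\max(w,k-\rho t)$, which is no larger. The function $k-\rho t-w(t)$ is nonincreasing and nonnegative at $0$. Let $t_1$ be its first zero, or $L$ if it has none.

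On $[0,t_1]$, replace $w$ by $b-t$, where $b=w(t_1)+t_1$. By (6), this raises $w$ and keeps $w\le k-\rho t$. So $r$ is unchanged, while $\sigma(t)$ can only fall and $Y_k$ can only rise. If $t_1=L$, the cell is now standard. Otherwise $r-w=(k-b-(\rho-1)t)_+$ vanishes from $t_1$ on, and with $\Sigma=\sigma(L)$,

$$J=\int_0^\Sigma w\,(Y_k-\Lambda w)\,d\sigma-\Lambda\int_0^\infty\bigl(k-b-(\rho-1)t\bigr)_+dt. \tag{21}$$

Now regard $w$ as a function of $\sigma$, and put $m=Y_k/(2\Lambda)$. The first integrand equals $\Lambda\bigl(m^2-(w-m)^2\bigr)$, so it does not decrease when $w$ moves toward $m$. We use two monotonicity facts:

- By (6), $we^\sigma$ is nondecreasing.
- The set $\{m\ge1\}$ is an initial interval, possibly empty. On it $Y_k\ge2$, so $me^\sigma$ is decreasing by (15).

Let $\sigma_2$ be the first point where $m\le w$, or $\Sigma$ if there is none. Put

$$\tilde b=w(\sigma_2)e^{\sigma_2},\qquad\tilde w=\max(1,\tilde be^{-\sigma}). \tag{22}$$

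The two facts give $w\le\tilde w\le m$ before $\sigma_2$, and $m\le\tilde w\le w$ after it. They also give $b\le\tilde b\le\max(b,m(0))\le k$.

In the time variable defined by $dt=\tilde w\,d\sigma$, we have $\tilde w=\max(1,\tilde b-t)$. Consider the standard cell with parameters $\tilde b$, $k$ and length $\int_0^\Sigma\tilde w\,d\sigma$. Its first integral in (21) is no smaller than before. Its integral of $r-w$ is at most the second integral in (21), because $\tilde b\ge b$. So it has $J>0$.

Thus $Q>\Lambda$ for some cell implies $Q>\Lambda$ for a standard cell. With (14), this gives $\gamma\le\Gamma(\rho)$.

*Step 2: To realize each cell by componentwise limits.*

Extend $r,w$ evenly and $2L$-periodically. Fix a positive integer $M$ and $0<\varepsilon<\frac12$. For each point $t_j=j\varepsilon$ in $[0,2ML+\varepsilon]$, introduce an axis with velocity

$$p_j(t)=\min\bigl(w(t),\ w(t_j)-2\varepsilon+|t-t_j|\bigr)$$

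and with both limits equal to $1$. Add one axis with velocity $r/\rho$, acceleration limit $1$ and velocity limit $1/\rho$. This robot has mismatch $\rho$.

We have $w-2\varepsilon\le p_j\le w$. So $p$ is a test motion on $[0,2ML]$ with $\|p\|_v=r$. On $(t_j,t_{j+1})$ we have $\dot p_j=1$ and $\dot p_{j+1}=-1$. For $y=(S/R)^2$, the acceleration limits of these two axes imply

$$y+\tfrac12(1-2\varepsilon)\,w\,|\dot y|\le1 .$$

Also $y\le k^{-2}$ at every multiple of $2L$. Integrating from these points gives, on each of the $2M$ copies of the cell,

$$y^{-1/2}\ge Y_k\bigl(\sigma/(1-2\varepsilon)\bigr). \tag{23}$$

Hence

$$t_S\ge2M\int_0^LY_k\bigl(\sigma/(1-2\varepsilon)\bigr)dt,\qquad t_U\le2M\int_0^Lr\,dt+2k^2,$$

where the last term covers the start and the stop in (5). Letting $M\to\infty$ and $\varepsilon\to0$ shows that the supremum of $\gamma$ over these robots is at least $Q$. Taking the supremum over standard cells completes the proof. □
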